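\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\VC}{\mathrm{VC}}
\newcommand{\MB}{\mathrm{MB}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mC}{\mathcal{C}}

\title{Information width and the trade-off\\ between efficiency and performance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Ratsaby's combinatorial theory of information, side information about a binary
function on $n$ points is a collection of classes that may contain it. Its efficiency
is measured against the information width. Ratsaby asked whether performance depends
on this efficiency or only on the amount of information. We answer the question when
performance is the worst VC-dimension or mistake bound in the collection. We prove
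that among any $M$ classes of $k\ge2$ functions, some class has VC-dimension at least
$D(1-\log\log k/\log k)-10$, where $D=D(k,M)$ is an explicit quantity defined by
Hamming balls. For $k\ge n$ there are $M$ such classes of VC-dimension at most $D+6$.
Suppose that the conditional entropy $H$ satisfies $\log\log n\ll H\ll n$ and that the
information falls $\gamma+o(1)$ bits short of the width, with $\gamma$ fixed. Then the
least possible VC-dimension and mistake bound are both asymptotic to
$H/\log(1/\tau)$, where $\tau\le1/2$ has binary entropy $2^{-\gamma}$. So in this
range, for equal information, higher efficiency makes the best attainable performance
worse. We also find the asymptotic logarithm of the number of classes of size $k$ and
VC-dimension at most $d$ in a range of growing $d$.
\end{abstract}

\section{Introduction}
\label{intro}

In Kolmogorov's combinatorial approach \cite{Kol}, knowing that an object lies in a
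finite set $G$ leaves an entropy of $\log|G|$ bits. (Here $\log$ is to base $2$ and
$\ln$ is to base $e$.) Ratsaby \cite{Rat} extended this to the situation, common in
learning, where one is told only a property of $G$.

Let $n\ge2$ and $F=\{0,1\}^{[n]}$. A \emph{class} is a non-empty subset of $F$. An
\emph{input} $x$ names a non-empty collection $Z_x$ of classes, namely those that have
some property. Its conditional entropy, information and description complexity are
\[
H(F|x)=\frac1{|Z_x|}\sum_{G\in Z_x}\log|G|,\qquad
I(x:F)=n-H(F|x),\qquad \ell(x)=2^n-\log|Z_x| .
\]
The (acquirer's) \emph{information width} and the \emph{efficiency} of $x$ are
\[
I^*(l)=\max_{\ell(x)=l}I(x:F),\qquad \eta_F(x)=\frac{I(x:F)}{I^*(\ell(x))}.
\]
The maximum is attained by a collection of the smallest available classes
\cite[Theorem 1]{Rat}.

These quantities say nothing about the use made of the information. In the conclusions
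of \cite{Rat} it is left open whether performance depends on efficiency or only on the
amount of information, and what follows from using an input of low efficiency.

Consider a learner who is eventually told which class $G\in Z_x$ contains the target.
The sample size that he needs is governed by the Vapnik--Chervonenkis dimension
$\VC(G)$. This is the largest size of a set $E\subseteq[n]$ that is \emph{shattered},
meaning that all $2^{|E|}$ patterns on $E$ are restrictions of members of $G$. If he
predicts labels on-line, the relevant quantity is the \emph{mistake bound} $\MB(G)$.
This is the least number of mistakes that a deterministic learner can guarantee when
points arrive in any order and each label is revealed after it is predicted. By
Littlestone \cite{Lit} and the Sauer--Shelah lemma \cite{Sau,She},
\begin{equation}
\label{basic}
\VC(G)\le\MB(G)\le\log|G|\le\log\sum_{i\le \VC(G)}\binom ni .
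\end{equation}
The amount of information therefore leaves much room. A class of $n$ functions may
have dimension $1$ or dimension $\lfloor\log n\rfloor$. However, an efficient input has
a short description for its information value, so it must name very many classes. We
determine how large a dimension this forces.

\section{Overview}

The main result is a Sauer--Shelah lemma for collections of classes. In
Section~\ref{defs} we define an integer $D$, the ball dimension, which depends only on
$n$ and on the information and description complexity of the input.
Theorem~\ref{lower} shows that some class of the input has dimension at least $D$,
less a correction that is at most logarithmic in $D$. Theorem~\ref{upper} constructs
inputs of dimension at most $D+6$ when the classes have a common size $k\ge n$.
Theorem~\ref{corr} shows that the correction cannot be removed in general.

Theorem~\ref{trade} deduces the asymptotic trade-off between efficiency and performance
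for inputs within a bounded number of bits of the width. It is sharp when the entropy
grows faster than $\log\log n$ and is at most a fixed proportion, less than $1$, of
$n$. Theorem~\ref{count} counts classes of a given size and growing dimension. Earlier
bounds for this count \cite{ABBM,AMY,FPS} rest on packing arguments and lose at least a
constant factor in the exponent. We compare with them in Section~\ref{comp}.

The lower bound combines two known ideas. The first is the soft Sauer lemma of
Ordentlich and Shayevitz \cite{OS}, which finds a set on which every pattern occurs
many times. The second is the container method, which goes back to Kleitman and
Winston \cite{KW} and was developed in \cite{BMS,ST}. Fox, Pach and Suk \cite{FPS}
suggested applying containers to classes of bounded VC-dimension. We build the
containers directly. The main work is to show that shrinking them slightly below the
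size of a Hamming ball pays for their number, uniformly in the radius of the ball.
All proofs are in Section~\ref{tech}.

\section{Deficiency and ball dimension}
\label{defs}

\begin{definition}
The performance of an input $x$ is measured by
\[
\VC(x)=\max_{G\in Z_x}\VC(G),\qquad \MB(x)=\max_{G\in Z_x}\MB(G).
\]
Its \emph{deficiency} is $g(x)=I^*(\ell(x))-I(x:F)$. We call $x$ \emph{$k$-uniform} if
all its classes have size $k$.
\end{definition}

\begin{remark}
We have $\eta_F(x)=I(x:F)/(I(x:F)+g(x))$. So for a given positive information value the
deficiency determines the efficiency. It is the finer scale: if the information is of
order $n$, a bounded deficiency means $\eta_F(x)=1-O(1/n)$.
\end{remark}

The \emph{weight} $|f|$ of $f\in F$ is the number of points where $f=1$. For
$0\le r\le n$ let $B_r=\{f\in F:|f|\le r\}$ be the Hamming ball of radius $r$. Write
\[
b(m,r)=\sum_{i=0}^r\binom mi,\qquad b_r=b(n,r)=|B_r|,\qquad
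\mu_d(r)=\frac{b(n-d,r-d)}{b_r}\quad(0\le d\le r),
\]
and put $\mu_d(r)=0$ for $d>r$. Thus $\mu_d(r)$ is the proportion of functions in $B_r$
that equal $1$ throughout a given set of $d$ points.

\begin{definition}
\label{defD}
Let $1\le k\le2^n$ and $M\ge1$ be integers. Let $R$ be the least radius $r$ with
$\binom{b_r}{k}\ge M$, or $R=n$ if there is none. The \emph{ball dimension} is
\[
D(k,M)=\max\{d\ge0:\ k\,\mu_d(R)\ge1\}.
\]
\end{definition}

In words, take the smallest ball that has room for $M$ classes of size $k$, and draw one
such class at random. Then $D$ is the largest size of a fixed set on which the all-one
pattern is expected to occur at least once.

We write $a_n\approx a'_n$ if $a_n/a'_n\to1$, and $a_n\ll a'_n$ if $a_n/a'_n\to0$. The
binary entropy function is $h(p)=-p\log p-(1-p)\log(1-p)$.

\section{Scenario examples}

\noindent\emph{Scenario S1}: The input names a single class of size $k=b_r$. Then $M=1$
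and $R=D=r$. This is exactly the least dimension allowed by the Sauer--Shelah lemma.

\medskip\noindent\emph{Scenario S2}: The input says only that the class has size $k$.
Then $M=\binom{2^n}k$, $R=n$ and $\mu_d(R)=2^{-d}$. Hence $D=\lfloor\log k\rfloor$,
which is the other extreme in (\ref{basic}).

\medskip\noindent\emph{Scenario S3}: The input says that the class is a $k$-subset of
$B_{\lfloor\tau n\rfloor}$, where $0<\tau<1/2$ is fixed and $1\ll\log k\ll n$.
Lemmas~\ref{width} and~\ref{asym} below give
\[
D\approx\frac{\log k}{\log(1/\tau)},\qquad g(x)\to\log\frac1{h(\tau)} .
\]
The information is the same as in S2, but a few bits of deficiency have reduced $D$ by
a constant factor. We show next that, to first order, no input with this information
and deficiency has VC-dimension below this value of $D$.

\section{Efficiency and performance}

The first result holds for every input, whether or not it is uniform.

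\begin{theorem}
\label{lower}
Let $x$ be an input and let $k$ be a nearest integer to $2^{H(F|x)}$. Suppose that
$k\ge2$ and put $D=D(k,|Z_x|)$. Then
\begin{equation}
\label{main}
\VC(x)\ \ge\ D\left(1-\frac{\log\log k}{\log k}\right)-10 .
\end{equation}
If $x$ is $k$-uniform, then all but a proportion at most $k^{-16}$ of its classes have
VC-dimension at least the right side of (\ref{main}).
\end{theorem}

The next result is the corresponding construction.

\begin{theorem}
\label{upper}
Let $2\le k\le2^n$, $1\le M\le\binom{2^n}k$ and $D=D(k,M)$. There is a $k$-uniform
input $x$ with $|Z_x|=M$ such that
\[
\MB(x)\le D+4+2\log(D+4)+\log\left\lceil\frac{\log n}{\log k}\right\rceil
\]
and, if $k\ge n$, also $\VC(x)\le D+6$.
\end{theorem}

\begin{remark}
We always have $D\le\log k$, so $D\log\log k/\log k\le\log D$ when $D\ge3$. For $k\ge n$
and $D\ge3$, the least value of $\VC(x)$ over $k$-uniform inputs with $M$ classes
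therefore lies between $D-\log D-10$ and $D+6$. It is $D+O(1)$ when
$D=O(\log k/\log\log k)$.
\end{remark}

When $D$ is close to $\log k$, the bound (\ref{main}) is itself attained up to an
additive constant.

\begin{theorem}
\label{corr}
There is a constant $k_0$ such that, whenever $\max\{n,k_0\}\le k\le2^{n-1}$, some
$k$-uniform input $x$ has $D=D(k,|Z_x|)>\log k-2$ and
\[
\VC(x)\le D\left(1-\frac{\log\log k}{\log k}\right)+4 .
\]
\end{theorem}

We now express these bounds through the deficiency. For $0\le\alpha<1$ and
$0<\tau\le1/2$ with $h(\tau)>\alpha$, define $\rho=\rho(\alpha,\tau)>0$ by
\begin{equation}
\label{rho}
\int_0^{\rho}\log\frac{1-\alpha u}{\tau-\alpha u}\,du=1,\qquad \alpha\rho<\tau .
\end{equation}
For $\alpha=0$ this gives $\rho=1/\log(1/\tau)$. For $\alpha>0$ the integrand is
positive and its integral up to $\tau/\alpha$ is $h(\tau)/\alpha>1$, so there is exactly
one solution. The function $\rho$ is continuous and strictly increasing in $\tau$.

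\begin{theorem}
\label{trade}
Fix $0\le\alpha<1$ and $0\le\gamma<\infty$. Let $\tau\in(0,1/2]$ solve
\[
h(\tau)=\alpha+2^{-\gamma}(1-\alpha),
\]
and put $\rho=\rho(\alpha,\tau)$. Let $n\to\infty$.
\begin{enumerate}
\item[(i)] If inputs $x=x_n$ have entropy $H=H(F|x)\to\infty$, with $H/n\to\alpha$ and
$g(x)\to\gamma$, then $\MB(x)\ge\VC(x)\ge(\rho-o(1))H$.
\item[(ii)] If integers $k=k_n$ satisfy $(\log k)/n\to\alpha$ and
$\log\log n\ll\log k$, then there are $k$-uniform inputs with $g(x)\to\gamma$ and
$\MB(x)\approx\VC(x)\approx\rho\log k$.
\end{enumerate}
\end{theorem}

Finally, let $N(k,d)$ be the number of classes of size $k$ and VC-dimension at most $d$.
The input that states these two facts has description complexity $2^n-\log N(k,d)$.

\begin{theorem}
\label{count}
Let $k=k_n$ and $d=d_n$ be positive integers and let $n\to\infty$.
\begin{enumerate}
\item[(i)] Fix $\alpha,\tau$ as in (\ref{rho}). If $(\log k)/n\to\alpha$,
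$\log\log n\ll\log k$ and $d/\log k\to\rho(\alpha,\tau)$, then
\[
\log N(k,d)\approx(h(\tau)-\alpha)\,kn .
\]
\item[(ii)] If $k\ge n$, $d\le\log k\ll d^2$ and $k^{1/d}\ll n/d$, then
\[
\log N(k,d)\approx h(k^{-1/d})\,kn .
\]
\end{enumerate}
\end{theorem}

\section{Comparison}
\label{comp}

We first compare inputs that carry the same information. Let $H=\log k$ with
$\log\log n\ll H\ll n$. By Theorem~\ref{trade}, the best attainable number of mistakes
is asymptotic to $\rho H$, with the following rounded values.
\[
\begin{array}{c|cccc}
\text{deficiency }\gamma&0&1&2&3\\ \hline
\tau&0.5&0.110&0.042&0.017\\
\rho&1&0.314&0.218&0.170
\end{array}
\]
An input within $o(1)$ bits of the width thus costs one mistake per bit of entropy,
which is the most that (\ref{basic}) allows. Giving up one bit can reduce this by a
factor greater than $3$. The Sauer--Shelah lemma alone gives a lower bound of only
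$o(H)$ in this range. When $\alpha>0$ the picture differs: $\rho<1$ already at
$\gamma=0$, and as $\gamma\to\infty$ the relative dimension $\alpha\rho$ tends to the
Sauer--Shelah value $h^{-1}(\alpha)\in(0,1/2)$.

We next compare with earlier counts. For fixed $d\ge2$, Fox, Pach and Suk
\cite[Theorem 3.2]{FPS} proved $\log N(k,d)=O(k^{1-1/d}n\log k)$. This followed bounds
for graphs by Alon, Balogh, Bollob\'as and Morris \cite{ABBM} and by Alon, Moran and
Yehudayoff \cite{AMY}. The argument of \cite{FPS} describes each function by its
difference from a nearby one. Run with the explicit constant in Haussler's packing
bound \cite{Hau}, it gives for growing $d$ a relative distance of about
$2e\,k^{-1/d}$. This says nothing when that value exceeds $1/2$.
Theorem~\ref{count}(ii) shows that, in its range, the count is governed by $k^{-1/d}$
with constant $1$. For fixed $d$ we do not improve on \cite{FPS}. Classes that attain
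the Sauer--Shelah bound are counted in \cite{AMY,BMW}.

The property `$\VC(G)<d$' is also studied in \cite{Rat}, where Theorem 4 estimates its
information as about one bit when $n<d2^d$. That estimate cannot hold throughout this
range. By (\ref{basic}) the information is at least $n-\log b_{d-1}$, which is $n-o(n)$
for $d=\lceil\sqrt n\rceil$. We use none of the estimates for particular properties in
\cite{Rat}.

\section{Conclusions}

The best attainable VC-dimension and mistake bound depend on efficiency as well as on
the amount of information. For classes of a common size $k\ge n$, the ball dimension
$D$ determines both up to $O(\log(D+2))$, and subsets of Hamming balls are optimal to
this accuracy. For $D$ between the orders $\log k/\log\log k$ and $\log k$, it remains
open to find the least VC-dimension up to an additive constant. Our bounds also need
not match asymptotically when $\log k=O(\log\log n)$.

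\section{Technical results}
\label{tech}

Throughout this section $K=\log k$. We often use the inequality
\begin{equation}
\label{ratio}
\binom{m'}k\le\left(\frac{m'}m\right)^k\binom mk\qquad(1\le m'\le m).
\end{equation}

\subsection{Hamming balls}

For $m\ge1$ and $0\le r\le m$ put
\[
\eps(m,r)=\frac{\binom m{r+1}}{b(m,r)},\qquad q(m,r)=\frac{b(m-1,r-1)}{b(m,r)},
\]
where an empty sum is $0$. Thus $q(m,r)$ is the probability that a given coordinate
equals $1$ in a uniform element of the ball of radius $r$ in $\{0,1\}^m$. The mean
weight in that ball is $m\,q(m,r)$.

\begin{lemma}
\label{q}
\begin{enumerate}
\item[(a)] $\eps(m,r)$ is non-increasing in $r$.
\item[(b)] $r/(2m)\le q(m,r)\le\min\{r/m,1/2\}$, and
$0\le q(m,r)-q(m,s)\le(r-s)/m$ for $0\le s\le r$.
\item[(c)] $q(m-1,r-1)\le q(m,r)$ for $m\ge2$ and $r\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $r<m$ we have $1/\eps(m,r)=\sum_{j\ge1}\binom m{r+1-j}/\binom m{r+1}$, and each
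term is non-decreasing in $r$. Also $\eps(m,m)=0$.

(b) The mean weight increases with $r$, is at most $r$, and equals $m/2$ at $r=m$. It
is at least $r/2$ because $\binom mi\le\binom m{r-i}$ for $i\le r/2$. Finally,
\[
r-m\,q(m,r)=\sum_{j\ge1}\frac{b(m,r-j)}{b(m,r)} .
\]
Since $b(m,i+1)/b(m,i)=1+\eps(m,i)$, part (a) shows that each term is non-decreasing in
$r$. This gives the last inequality.

(c) If $r=m$, both sides equal $1/2$. Otherwise, conditioning on a second coordinate
writes $q(m,r)$ as a weighted average of $q(m-1,r-1)$ and $q(m-1,r)$. Now use (b).
\end{proof}

For $0\le i<n$ let $\delta_i=\ln(b_{i+1}/b_i)$. By Lemma~\ref{q}(a) this sequence is
non-increasing.

\begin{lemma}
\label{mu}
\begin{enumerate}
\item[(a)] $\mu_d(r)$ is non-decreasing in $r$, $\mu_{d+1}(r)\le\mu_d(r)/2$, and
$\mu_d(r)^{1/d}$ is non-increasing in $d\ge1$.
\item[(b)] $\mu_{d+1}(r+1)\le\mu_d(r)$ for $r<n$.
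\item[(c)] $\mu_d(r)-\mu_d(s)\le1-b_s/b_r$ for $s\le r$.
\item[(d)] If $1\le d\le r$ and $\mu_d(s)\le\mu_d(r)/2$, then $r-s\ge r/(8d)$.
\item[(e)] If $3\le d\le r<n$, then
$\displaystyle\sum_{i=r}^{n-1}\frac{\delta_i}{\mu_d(i)}\le
\frac{2r}{d-2}\cdot\frac{\delta_r}{\mu_d(r)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $d\le r$ we have $\mu_d(r)=\prod_{i=0}^{d-1}q(n-i,r-i)$. By Lemma~\ref{q} the
factors are non-decreasing in $r$, at most $1/2$, and non-increasing in $i$.

(b) For $d\le r$ use $b(n-d-1,r-d)\le b(n-d,r-d)$ and $b_{r+1}\ge b_r$. For $d>r$ both
sides vanish.

(c) This follows from $\mu_d(r)b_r\le\mu_d(s)b_s+(b_r-b_s)$.

(d) Put $w=r-s$, so $w\ge1$. Suppose that $w<r/(8d)$. Then $r>8d$ and $s>d$. For $i<d$,
Lemma~\ref{q}(b) gives
\[
\frac{q(n-i,s-i)}{q(n-i,r-i)}\ge1-\frac{2w}{r-i}\ge1-\frac{4w}r .
\]
Hence $\mu_d(s)/\mu_d(r)\ge1-4wd/r>1/2$, a contradiction.

(e) Write $\eps_i=\eps(n,i)=e^{\delta_i}-1$. We have the three identities
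\[
\frac{\eps_i}{\mu_d(i)}=\frac{\binom nd}{\binom{i+1}d}\,\eps(n-d,i-d),\qquad
q(n+1,i+1)=\frac1{2+\eps_i},\qquad \coth\frac{\delta_i}2=\frac{2+\eps_i}{\eps_i}.
\]
The first uses $\binom n{i+1}\binom{i+1}d=\binom nd\binom{n-d}{i+1-d}$, and the second
uses $b(n+1,i+1)=b_i+b_{i+1}$. Together they give
\[
\frac{\delta_i}{\mu_d(i)}=\frac{\binom nd}{\binom{i+1}d}\,q(n+1,i+1)
\left[\eps(n-d,i-d)\,\delta_i\coth\frac{\delta_i}2\right].
\]
The bracket is non-increasing in $i$, because $u\coth(u/2)$ increases for $u>0$. So by
Lemma~\ref{q}(b), for $i\ge r$,
\[
\frac{\delta_i/\mu_d(i)}{\delta_r/\mu_d(r)}\le
\frac{2(i+1)}{r+1}\cdot\frac{\binom{r+1}d}{\binom{i+1}d}
=2\,\frac{\binom r{d-1}}{\binom i{d-1}} .
\]
Now use the telescoping sum
$\sum_{i\ge r}\binom i{d-1}^{-1}=\frac r{d-2}\binom r{d-1}^{-1}$.
\end{proof}

Part (a) gives $\mu_d(r)\le2^{-d}$, so $D(k,M)\le K$. Clearly also $D(k,M)\le R$.

\subsection{Containers}

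The next lemma is an averaged form of \cite[Lemma 2]{OS}, stated so that equality holds
for balls. As in \cite{OS}, the proof uses the shifting method of Alon \cite{Alo} and
Frankl \cite{Fra}.

\begin{lemma}
\label{soft}
Let $1\le d\le r\le n$ and let $C\subseteq F$ have $|C|\ge b_r$. There is a set $E$ of
$d$ points such that every pattern on $E$ is the restriction of at least $\mu_d(r)|C|$
members of $C$.
\end{lemma}

\begin{proof}
Let $m_C(E)$ be the number of occurrences in $C$ of a rarest pattern on $E$. The shift
at a point $i$ changes $f(i)$ from $1$ to $0$ for each $f\in C$ for which the result is
not already in $C$. It preserves $|C|$.

A shift does not increase $m_C(E)$. This is clear if $i\notin E$. If $i\in E$, let $v$
be a rarest pattern for $C$ and let $v'$ be $v$ with its value at $i$ set to $1$. A
member of the shifted class with pattern $v'$ lies in $C$, and so does the function
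obtained from it by changing the value at $i$. Hence these members inject into the
members of $C$ with pattern $v$.

Repeated shifts end in a class $C^*$ that is closed under changing ones to zeros. In
$C^*$ the all-one pattern is a rarest pattern on every $E$. The average of
$m_{C^*}(E)$ over all $d$-sets $E$ is therefore
$\sum_{f\in C^*}\binom{|f|}d/\binom nd$. The summand is non-decreasing in $|f|$. So its
mean over any set of at least $b_r$ functions is at least its mean over $B_r$, which is
$\mu_d(r)$. Hence some $E$ has $m_C(E)\ge m_{C^*}(E)\ge\mu_d(r)|C|$.
\end{proof}

A \emph{$(d,s)$-cover} is a family $\mC$ of subsets of $F$, called containers, such
that each has size at most $b_s$ and every class $G$ with $\VC(G)<d$ lies in one of
them.

\begin{lemma}
\label{cover}
For $1\le d\le s<n$ there is a $(d,s)$-cover with at most $2^{dT}$ members, where
\[
T=1+\sum_{i=s}^{n-1}\frac{\delta_i}{\mu_d(i)} .
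\]
\end{lemma}

\begin{proof}
We build a tree of subsets of $F$ with root $F$. A node of size at most $b_s$ is a leaf.
Any other node $C$ has $b_i<|C|\le b_{i+1}$ for some $i\ge s$. Choose $E$ for it by
Lemma~\ref{soft} with $r=i$. For each of the $2^d$ patterns on $E$, form a child by
deleting from $C$ the functions with that pattern. Each child has size at most
$e^{-\mu_d(i)}|C|$. A class $G\subseteq C$ with $\VC(G)<d$ misses a pattern on $E$, so
it lies in a child. Thus the leaves form a $(d,s)$-cover.

To bound the depth, put $\varphi(u)=\mu_d(i)$ for $\ln b_i<u\le\ln b_{i+1}$. For an
internal node $C$ let
\[
\Psi(C)=\int_{\ln b_s}^{\ln|C|}\frac{du}{\varphi(u)}>0 .
\]
Since $\varphi$ is non-decreasing, $\Psi$ falls by at least $1$ from a node to an
internal child. As $\Psi(F)=T-1$, a path from the root has at most $T$ internal nodes.
So there are at most $2^{dT}$ leaves.
\end{proof}

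We now choose the radius $s$ so that the small size of the containers outweighs their
number.

\begin{lemma}
\label{key}
Let $3\le d<r\le n$ and suppose that $\lambda=k\mu_{d+1}(r)\ge50d$. Then for some $s$
with $d\le s<r$ there is a $(d,s)$-cover $\mC$ such that
\[
|\mC|\binom{b_s}k\le e^{-\lambda/4}\binom{b_r}k .
\]
\end{lemma}

\begin{proof}
Put $\mu=\mu_{d+1}(r)$ and let $s$ be the largest radius with $\mu_{d+1}(s)\le\mu/2$.
Since $\mu_{d+1}(d)=0$, we have $d\le s<r$. Let
$\Delta=\ln(b_r/b_s)=\sum_{i=s}^{r-1}\delta_i$. Parts (a) to (d) of Lemma~\ref{mu} give,
in turn,
\[
\mu_d(r)\ge2\mu,\qquad \mu_d(s)\ge\mu_{d+1}(s+1)>\frac\mu2,\qquad
\Delta\ge1-\frac{b_s}{b_r}\ge\frac\mu2,\qquad r-s\ge\frac r{8(d+1)} .
\]
Take the cover of Lemma~\ref{cover}. The terms of $T$ with $s\le i<r$ sum to at most
$2\Delta/\mu$. If $r<n$, then $\delta_r\le\Delta/(r-s)$. So by Lemma~\ref{mu}(e) the
terms with $i\ge r$ sum to at most
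\[
\frac{2r}{d-2}\cdot\frac{8(d+1)\Delta}{r}\cdot\frac1{2\mu}\le\frac{32\Delta}\mu .
\]
Also $1\le2\Delta/\mu$. Hence $T\le36\Delta/\mu=36k\Delta/\lambda$, and
\[
\ln|\mC|\le dT\ln2\le\frac{25d}\lambda\,k\Delta\le\frac{k\Delta}2 .
\]
By (\ref{ratio}), $|\mC|\binom{b_s}k\le e^{-k\Delta/2}\binom{b_r}k$. It remains to note
that $k\Delta\ge k\mu/2=\lambda/2$.
\end{proof}

\subsection{Proofs}

\subsubsection{Proof of Theorem \ref{lower}}

Let $M=|Z_x|$ and $H=H(F|x)$, and let $R$ be as in Definition~\ref{defD}. Put
\[
d=\left\lfloor D\left(1-\frac{\log K}K\right)\right\rfloor-8 .
\]
If $d\le2$, the right side of (\ref{main}) is less than $1$. Both claims then hold,
because $k\ge2$ and any class with two members has dimension at least $1$. So assume
that $d\ge3$. Then $K\ge D\ge11$, and $d$ exceeds the right side of (\ref{main}).

Let $r=R-1$. Then $r>d$, since $R\ge D\ge d+8$, and $\binom{b_r}k<M$. By
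Lemma~\ref{mu}(b) and (a), and since $\mu_D(R)\ge1/k$,
\[
\lambda=k\mu_{d+1}(r)\ge k\mu_{d+2}(R)\ge k^{1-(d+2)/D}\ge K\,2^{6K/D}\ge64K\ge50d .
\]
Lemma~\ref{key} gives a $(d,s)$-cover $\mC$ such that, with $m=b_s$,
\begin{equation}
\label{few}
|\mC|\binom mk\le e^{-16K}M\le k^{-16}M .
\end{equation}
The left side bounds the number of classes of size $k$ and dimension less than $d$. This
proves the theorem for uniform inputs.

Now let $x$ be arbitrary and suppose that $\VC(x)<d$. Every class in $Z_x$ then lies in a
container. Recall that $k-\frac12\le2^H\le k+\frac12$ and $k\ge2^{11}$.

If $m\ge2k$, let $\theta$ be the proportion of classes in $Z_x$ of size at most $k$. From
$(1-\theta)\log(k+1)\le H\le\log(k+\frac12)$ we get
\[
\theta\ge\frac1{(2k+2)\ln(k+1)}\ge k^{-2}.
\]
Each container includes at most $k\binom mk$ classes of these sizes.

If $m<2k$, let $\theta$ be the proportion of classes in $Z_x$ of size at least $k$. From
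$\log(k-\frac12)\le H\le\log(k-1)+\theta\log(2k)$ we get
\[
\theta\ge\frac1{2k\ln(2k)}\ge k^{-2}.
\]
Since $k>m/2$, each container again includes at most $k\binom mk$ classes of these sizes.

In both cases $k^{-2}M\le k|\mC|\binom mk$, which contradicts (\ref{few}). \qed

\subsubsection{Proof of Theorem \ref{upper}}

Put $a=D+4$. If $K\le a$, any $M$ classes of size $k$ will do, by (\ref{basic}). So assume
that $a<K\le n$. Then $\mu_{D+1}(n)=2^{-D-1}>2/k$. Let $s$ be the least radius with
$\mu_{D+1}(s)>2/k$. Since $\mu_{D+1}(R)<1/k$, we have $s>R$, and Lemma~\ref{mu}(c) gives
$b_R/b_s<1-1/k$. By (\ref{ratio}),
\begin{equation}
\label{room}
M\le\binom{b_R}k\le\frac1e\binom{b_s}k .
\end{equation}
Lemma~\ref{mu}(b) gives $\mu_{D+2}(s)\le\mu_{D+1}(s-1)\le2/k$. By Lemma~\ref{mu}(a) it
follows that $\mu_{a-1}(s)\le1/k$, and then that
\begin{equation}
\label{rare}
k\mu_a(s)\le k^{-1/(a-1)}\le k^{-1/a}.
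\end{equation}

Let $G$ be a uniformly random $k$-subset of $B_s$. Any $j$ given functions all lie in $G$
with probability at most $(k/b_s)^j$. Take $j=a^2\lceil\log n/\log k\rceil$. By
(\ref{rare}), the probability that $j$ members of $G$ all equal $1$ on some common
$a$-set is at most
\[
\frac{n^a(k\mu_a(s))^j}{j!}\le\frac1{j!}<\frac14 .
\]
Suppose that this does not happen. The learner repeats known labels and predicts $0$ on
new points until he has made $a$ mistakes. The target equals $1$ at these $a$ points, so
fewer than $j$ candidates remain. By (\ref{basic}) he needs at most $\log j$ further
mistakes. Thus $\MB(G)\le a+\log j$, which is the stated bound.

Now let $k\ge n$ and put $u=\binom{a+3}3$, so that $u\ge a(a+3)$. Suppose that $G$
shatters a set $E$ of size $a+3$. Then for each of the $u$ subsets $A\subset E$ of size
$a$, it has a member that is $1$ on $A$ and $0$ on $E\setminus A$. These $u$ members are
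distinct, and there are at most $\mu_a(s)b_s$ choices for each. So the probability that
$\VC(G)\ge a+3$ is at most
\[
\binom n{a+3}(k\mu_a(s))^u\le\binom n{a+3}k^{-(a+3)}\le\frac1{(a+3)!}<\frac14 .
\]
Hence at least half of the $k$-subsets of $B_s$ satisfy the required bounds. By
(\ref{room}) we can choose $M$ of them. \qed

\subsubsection{Proof of Theorem \ref{corr}}

We use a standard first-moment estimate in the binomial model of random classes; see
\cite{YR} for this model. Put $d=\lceil K-\log K\rceil+2$. For large $k$ we have
$d\le K$ and $2^d\ge4k/K$.

Select each function of $F$ independently with probability $p=k2^{-n}\le1/2$. On a fixed
$d$-set the patterns are missed independently, each with probability
\[
(1-p)^{2^{n-d}}\ge4^{-k2^{-d}}\ge k^{-1/2}.
\]
As $n\le k$, some $d$-set is shattered with probability at most
$k^K\exp(-4\sqrt k/K)$. This is below $1/4$ for large $k$. With probability at least
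$1/2$ we select at least $k$ functions, since an integer mean of a binomial distribution
is its median \cite{KB}. Shattering is preserved when functions are added. Therefore at
least half of all classes of size $k$ have dimension less than $d$.

Let $Z_x$ consist of these classes. By (\ref{ratio}), $(b_R/2^n)^k\ge1/2$, so
$1-b_R/2^n\le1/k$. For $j=\lfloor K\rfloor-1$, Lemma~\ref{mu}(c) gives
$\mu_j(R)\ge2^{-j}-1/k\ge1/k$. Hence $D>K-2$, and
\[
\VC(x)\le d-1<K\left(1-\frac{\log K}K\right)+2\le D\left(1-\frac{\log K}K\right)+4 .
\]
\qed

\subsubsection{Proof of Theorem \ref{trade}}

We need two auxiliary lemmas. The first evaluates the width. Let $H^*(M)$ be the mean of
$\log|G|$ over the $M$ smallest classes, and let $j(M)$ be the largest size among them.
Then $g(x)=H(F|x)-H^*(|Z_x|)$.

\begin{lemma}
\label{width}
Let $M=M_n$, $j=j(M)$ and $0\le\alpha<1$. Suppose that one of $H^*(M)$ and $\log j$ tends
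to infinity and equals $(\alpha+o(1))n$. Then $H^*(M)=\log j+o(1)$ and
$\log M\approx(1-\alpha)jn$.
\end{lemma}

\begin{proof}
We have $b(2^n,j-1)\le M<b(2^n,j)$ and $H^*(M)\le\log j$. In particular $j\to\infty$.
Suppose that $j\le2^{n-2}$. Up to size $j$, consecutive binomial coefficients of $2^n$
grow by a factor of at least $3$, so $b(2^n,j-1-i)\le3^{-i}M$. Taking
$i=\lfloor\sqrt j\rfloor$ gives
\[
H^*(M)\ge(1-3^{-i})\log(j-i)=\log j-o(1).
\]
Since $H^*$ is non-decreasing, $j>2^{n-2}$ would make both $\log j$ and $H^*(M)$ at least
$n-2-o(1)$. The hypothesis excludes this for large $n$. This proves the first claim. The
second follows from $(2^n/j)^{j-1}\le M\le(e2^n/j)^j$.
\end{proof}

The second lemma evaluates the ball dimension. Suppose that $d\le r\le\sigma n$ with
$\sigma<1/2$ fixed. Then both sums in the definition of $\mu_d(r)$ are within a constant
factor of their last terms. Hence
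\begin{equation}
\label{prod}
\log\frac1{\mu_d(r)}=\sum_{i=0}^{d-1}\log\frac{n-i}{r-i}+O(1).
\end{equation}

\begin{lemma}
\label{asym}
Fix $\alpha,\tau$ as in (\ref{rho}). Suppose that $K\to\infty$, $K/n\to\alpha$ and
$\log M\approx(h(\tau)-\alpha)kn$. Then $\liminf D(k,M)/K\ge\rho(\alpha,\tau)$. If
$\tau<1/2$, then $D(k,M)/K\to\rho(\alpha,\tau)$.
\end{lemma}

\begin{proof}
First let $\tau<1/2$. For fixed $\sigma\le1/2$ with $h(\sigma)>\alpha$ we have
$\log b_{\lfloor\sigma n\rfloor}\approx h(\sigma)n$. The bounds
$(m/k)^k\le\binom mk\le(em/k)^k$ then give
\[
\log\binom{b_{\lfloor\sigma n\rfloor}}k\approx(h(\sigma)-\alpha)kn .
\]
Hence $R/n\to\tau$. Fix $\beta>0$ with $\alpha\beta<\tau$ and take
$d=\lfloor\beta K\rfloor$. After division by $K$, the sum in (\ref{prod}) is a Riemann
sum, and
\[
\frac1K\log\frac1{\mu_d(R)}\to\int_0^\beta\log\frac{1-\alpha u}{\tau-\alpha u}\,du .
\]
So for large $n$ we have $k\mu_d(R)>1$ if $\beta<\rho(\alpha,\tau)$, and $k\mu_d(R)<1$ if
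$\beta>\rho(\alpha,\tau)$. This proves convergence. The case $\tau=1/2$ follows because
$D(k,M)$ is non-decreasing in $M$ and $\rho$ is continuous in $\tau$.
\end{proof}

We now prove (i). Let $M=|Z_x|$ and let $k$ be a nearest integer to $2^H$. Since
$H^*(M)=H-\gamma+o(1)$, Lemma~\ref{width} gives
\begin{equation}
\label{M}
\log M\approx2^{-\gamma}(1-\alpha)kn=(h(\tau)-\alpha)kn .
\end{equation}
The claim follows from Lemma~\ref{asym} and Theorem~\ref{lower}.

For (ii), first let $\gamma>0$. Put $j=\lfloor2^{-\gamma}k\rfloor$ and $M=b(2^n,j)-1$. By
Lemma~\ref{width}, $K-H^*(M)\to\gamma$ and (\ref{M}) holds. Since
$\log\binom{2^n}k\approx(1-\alpha)kn$, we have $M\le\binom{2^n}k$ for large $n$. The input
given by Theorem~\ref{upper} has $g(x)\to\gamma$. By Lemma~\ref{asym} it satisfies
\[
\MB(x)\le(\rho+o(1))K+O(\log\log n)=(\rho+o(1))K .
\]
For $\gamma=0$, use these inputs with a positive deficiency parameter that tends to $0$
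sufficiently slowly, together with the continuity of $\rho$. In both cases part (i)
supplies the matching lower bound. \qed

\subsubsection{Proof of Theorem \ref{count}}

(i) Fix $\sigma<1/2$ with $h(\sigma)>\alpha$ and put
$M=\lfloor2^{(h(\sigma)-\alpha)kn}\rfloor$. For large $n$ we have $M\le\binom{2^n}k$, and
Lemma~\ref{asym} gives $D(k,M)\approx\rho(\alpha,\sigma)K$. If $\sigma<\tau$, the mistake
bound in Theorem~\ref{upper} and (\ref{basic}) give $N(k,d)\ge M$ for large $n$. If
$\sigma>\tau$, Theorem~\ref{lower} gives $N(k,d)<M$ for large $n$. Now let
$\sigma\to\tau$. When $\tau=1/2$, the upper bound is simply $N(k,d)\le\binom{2^n}k$.

(ii) Put $p=k^{-1/d}\le1/2$. By passing to subsequences we may assume that $p$ converges.
If the limit is positive, then $K=O(d)\ll n$ and (i) applies with $\alpha=0$. So let
$p\to0$ and write $L=\log(1/p)=K/d$. The hypotheses give
\[
L\to\infty,\qquad d/L\to\infty,\qquad d\ll pn,\qquad \log K\ll d .
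\]
Fix $c>0$ with $c\ne1$. Put $r=\lfloor cpn\rfloor$ and $M=\binom{b_r}k$. We have
$\log b_r\approx cpnL\gg K$ and $h(p)\approx pL$. Hence $\log M\approx c\,h(p)kn$, and the
radius in Definition~\ref{defD} is $R=r$. By (\ref{prod}), uniformly for $d/2\le j\le2d$,
\[
\log\frac1{\mu_j(r)}=j\,(L-\log c+o(1)).
\]
Comparing this with $K=dL$ gives
\[
D(k,M)=d+(\log c+o(1))\frac dL .
\]
The error terms in the bounds on $\VC(x)$ in Theorems~\ref{lower} and~\ref{upper} are
$O(1+(\log K)/L)=o(d/L)$. So for large $n$ we have $N(k,d)\ge M$ if $c<1$, and
$N(k,d)<M$ if $c>1$. Letting $c\to1$ completes the proof. \qed

\end{document}
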